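# A short proof of the renormalized length formula for image manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a black object moves on a white background, its images trace a path of infinite length in $L^2$. Donoho and Grimes showed that blurring and rescaling lead to a finite length, in which speed is measured by the $L^2$ norm of the normal velocity of the object's boundary. Their argument uses tubular coordinates and the asymptotics of a double integral that concentrates on the diagonal. We give a proof that needs neither. The velocity of the blurred image can be written both as an integral over the object and as an integral over its boundary. The inner product of these two expressions is an exact formula for the squared speed, and dominated convergence gives its limit. No curvature bound is used, so the same proof covers corners and cusps. It also covers general smoothing kernels.

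**Keywords:** Image Articulation Manifolds; Renormalized Length; Isomap; Divergence Theorem.

## 1 Introduction

The images of an object that slides, turns or changes shape form a manifold in $L^2(\mathbb R^2)$. Procedures such as Isomap [1] try to recover the parameters of the motion from lengths of paths on this manifold. For images with edges, those lengths are typically infinite; see Donoho and Grimes [2] and Wakin et al. [3].

The remedy proposed in [2] is to blur at scale $h$, divide by the length of a reference path, and let $h\to0$. The main result of that paper is Theorem 3.1, restated in Riemannian form as Theorem 3.2. It identifies the limit, for a moving object $B_t$, as a constant multiple of

$$
\int_0^1\Big[\int_{\partial B_t}\sigma^2\,db\Big]^{1/2}dt,
$$

where $\sigma$ is the normal velocity of the boundary and $db$ is arclength. This is length in the $H^0$ metric on plane curves studied by Michor and Mumford [4].

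### 1.1 The Boundary Calculation

The argument in [2, Appendix A] writes nearby boundaries as normal graphs in a tubular neighborhood, and differentiates the image by expanding the graph and the Jacobian. It then obtains the rescaled squared speed in the form

$$
\frac1h\int_{\partial B_t}\int_{\partial B_t}\sigma(b)\sigma(b')\,\psi\Big(\frac{b-b'}h\Big)\,db'\,db, \tag{1.1}
$$

with $\psi$ a Gaussian, and replaces the curve by its tangent line.

The integrand in (1.1) is unbounded as $h\to0$. To justify the replacement one must control the approximation near $b$ and the contribution of other parts of the curve passing close to $b$, uniformly enough to integrate in $b$ and $t$. The published argument is presented as an outline, with a reference to Grimes's thesis [5] for a full discussion. We have not seen the thesis, and our comparisons are with [2]. We know of no other proof of the formula.

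Related limits occur elsewhere. Agmon and Hörmander [6] treat densities on submanifolds on the Fourier side, and Brosse and Dalalyan [7] expand their Gaussian smoothings using localization and tubular coordinates. Schulz [8] obtains a weighted boundary metric from a different regularization, based on level set functions.

### 1.2 Results

We prove both theorems of [2] without forming (1.1), by the following device.

> **Mixed Pairing:** To find the squared norm of the velocity, write one copy of it as an integral over the boundary and the other as an integral over the interior.

After rescaling, the shape enters the interior integral only through an indicator function. That function is at most $1$, which supplies domination regardless of the geometry. It tends pointwise to the indicator of a half-plane, which supplies the limit.

The ingredients have a history. Differentiation of an integral over a moving region is Reynolds' transport formula. Extending a motion of a curve to the plane is an easy case of isotopy extension [9]. Magnifying a set to a half-space goes back to De Giorgi [10]. The closest precedent for our method is Miranda et al. [11], who combine that magnification with the divergence theorem to recover perimeter from short-time heat flow. Poliakovsky [12] and Hernandez [13] compute related limits for mollified functions of bounded variation. The boundary form of the velocity and the use of the kernel's autocorrelation are already in [2].

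Our contribution is to apply the mixed pairing to the length formula. No result of these papers is assumed: the proof uses only multivariable calculus and dominated convergence.

Section 2 states the theorems and illustrates the method on a disk. Section 3 gives two extensions, and Section 4 concludes. The complete proof is in Appendix A.

## 2 Renormalized Length

### 2.1 The Image Model

For each $\theta$ in a parameter space $\Theta\subset\mathbb R^m$, let $B_\theta\subset\mathbb R^2$ be a compact region bounded by a simple closed curve, with outward unit normal $n$. As in [2], put

$$
I_\theta=1_{B_\theta},\qquad \phi(x)=e^{-|x|^2/2},\qquad \phi_h(x)=h^{-2}\phi(x/h),\qquad I^h_\theta=\phi_h\star I_\theta .
$$

Along a path $\vartheta:[0,1]\to\Theta$ we write $B_t$, $I_t$ and $I_t^h$.

**Definition 2.1** *The motion along $\vartheta$ is* **smooth** *if each $\partial B_t$ is a regular $C^1$ curve and the following holds. Every $t_0$ has a closed interval neighborhood $J$ in $[0,1]$ and a map $\alpha:\partial B_{t_0}\times J\to\mathbb R^2$ such that $\alpha(b,t_0)=b$, the map $\alpha(\cdot,t)$ parametrizes $\partial B_t$, and both $\alpha$ and $\partial_t\alpha$ are $C^1$.*

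The hypotheses of [2] imply this. There the boundaries near $\partial B_{t_0}$ are normal graphs of a $C^2$ function $\beta$, and one may take $\alpha(b,t)=b+\beta(b,\vartheta(t))\,n(b)$.

The *motion vector* $\nu(b,t)$ is the velocity of the tracked boundary point that is at $b$ at time $t$. The *normal velocity* is $\sigma=\langle n,\nu\rangle$. Lemma A.1 shows that $\sigma$ does not depend on how boundary points are tracked.

**Definition 2.2** *Let $L_h(\vartheta)=\int_0^1\|\partial_tI^h_t\|_{L^2}\,dt$. Fix a segment $\vartheta_\tau$ joining two landmarks in $\Theta$, along which the motion is smooth and $L_h(\vartheta_\tau)\neq0$. The* **renormalized length** *of $\vartheta$ is*

$$
\lambda(\vartheta)=\lim_{h\to0}\frac{L_h(\vartheta)}{L_h(\vartheta_\tau)} .
$$

### 2.2 The Formula for $\lambda$

The following are Theorems 3.1 and 3.2 of [2], with the asymptotic constant made explicit.

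**Theorem 2.1** *Suppose that the motion along $\vartheta$ is smooth, and let $\kappa=2\pi^{3/2}$. Then*

$$
\lim_{h\to0}h^{1/2}L_h(\vartheta)=\kappa^{1/2}\,\ell(\vartheta),
\qquad
\ell(\vartheta)=\int_0^1\Big[\int_{\partial B_t}\langle n(b),\nu(b,t)\rangle^2\,db\Big]^{1/2}dt. \tag{2.1}
$$

*Moreover $\ell(\vartheta_\tau)>0$, and $\lambda(\vartheta)=C_\tau\,\ell(\vartheta)$ with $C_\tau=1/\ell(\vartheta_\tau)$.*

**Theorem 2.2** *Suppose also that $\vartheta$ is smooth and that the boundary points depend smoothly on $\theta$, with partial derivatives $\nu_i(b;\theta)$. Put*

$$
g_{ij}(\theta)=\int_{\partial B_\theta}\langle n,\nu_i\rangle\langle n,\nu_j\rangle\,db .
$$

*Then*

$$
\lambda(\vartheta)=C_\tau\int_0^1\Big[\sum_{i,j}g_{ij}(\vartheta(t))\,\dot\vartheta_i\dot\vartheta_j\Big]^{1/2}dt .
$$

Theorem 2.1 is proved in Appendix A. Theorem 2.2 follows by substituting $\nu=\sum_i\dot\vartheta_i\nu_i$ in (2.1) and expanding the square. Since $g$ is the Gram matrix of the functions $\langle n,\nu_i\rangle$, it is positive definite exactly when they are linearly independent. This condition is implicit in calling $g$ Riemannian, and the length formula does not need it.

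### 2.3 Translating a Disk

The method is easiest to see for a unit disk moving with constant velocity $v$. With $\psi(z)=\pi e^{-|z|^2/4}$, the mixed pairing (Lemma A.2) reads

$$
h\,\|\partial_tI_t^h\|_{L^2}^2=\int_{\partial B_t}\langle n,v\rangle\Big(\int_{(B_t-b)/h}\langle\nabla\psi(z),v\rangle\,dz\Big)db .
$$

On the right, $h$ occurs only in the inner domain of integration, a disk of radius $1/h$ whose boundary passes through the origin. These disks increase to the half-plane $\langle z,n\rangle<0$, over which $\nabla\psi$ has integral $\kappa n$. The limit is therefore $\kappa\int\langle n,v\rangle^2db=\kappa\pi|v|^2$, and renormalized length is proportional to Euclidean length.

For a general motion, $v$ becomes a vector field and one more term appears, carrying a factor $h$.

## 3 Variations

### 3.1 Corners and Cusps

For piecewise smooth boundaries, [2, Section 4.3] refers to a separate demonstration in [5]. When the object is moved by transformations of the plane, our proof applies as it stands.

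**Theorem 3.1** *Let $B_0$ be bounded by a simple closed curve made of finitely many regular $C^1$ arcs, which may meet in corners or cusps. Let $B_t=T_t(B_0)$, where the $T_t$ are diffeomorphisms of the plane, $T_0$ is the identity, and $T$ and $\partial_tT$ are $C^1$ on $\mathbb R^2\times[0,1]$. Then (2.1) holds with $\nu=(\partial_tT_t)\circ T_t^{-1}$.*

**Proof.** The maps of Lemma A.1 are given, and its bounds follow from compactness. The rest of Appendix A uses only the divergence theorem on $B_t$ and the half-plane limit at almost every boundary point. The first holds for piecewise $C^1$ simple closed curves. The second holds away from the finitely many junctions. □

This covers translations and rotations of the $\ell^p$ balls for all $0<p\le\infty$. These have cusps when $p<1$ and unbounded curvature when $1<p<2$.

### 3.2 Other Smoothing Kernels

The dependence of $\lambda$ on the choice of smoothing is raised in [2, Section 3]. Let $n^\perp$ be a unit vector perpendicular to $n$.

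**Theorem 3.2** *In Theorem 2.1 or 3.1, replace $\phi$ by any real Schwartz function with $\int\phi\ne0$. Then*

$$
\lim_{h\to0}h^{1/2}L_h(\vartheta)=\int_0^1\Big[\int_{\partial B_t}\kappa(n)\,\sigma^2\,db\Big]^{1/2}dt,
\qquad
\kappa(n)=\int_{\mathbb R}\Big(\int_{\mathbb R}\phi(un+rn^\perp)\,dr\Big)^2du>0 .
$$

*In particular, all radial kernels of this class give the same $\lambda$.*

**Proof.** The autocorrelation $\psi(z)=\int\phi(x)\phi(x-z)\,dx$ is again a Schwartz function. The only change in Appendix A is the value of $\int\psi(rn^\perp)\,dr$ in (A.1), which is $\kappa(n)$ by Fubini's theorem. It is positive because $\int\phi\neq0$. For radial $\phi$ it is constant and cancels in the ratio defining $\lambda$. □

The last conclusion can fail for other kernels. For $\phi(x)=e^{-(x_1^2+4x_2^2)/2}$ one finds $\kappa(n)=\pi^{3/2}(4n_1^2+n_2^2)^{-1/2}$. A vertical shift of an axis-parallel square is then $\sqrt2$ times as long as an equal horizontal shift.

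## 4 Conclusion

The length formula follows from one exact identity and dominated convergence. Keeping one of the two integrations in the interior of the object replaces the estimates on the boundary curve by the inequality $0\le I_t\le1$.

## A Proof of Theorem 2.1

**Notation.** Let

$$
\psi(z)=\int\phi(x)\phi(x-z)\,dx=\pi e^{-|z|^2/4}.
$$

For any unit vector $n$,

$$
\int_{\langle z,n\rangle<0}\nabla\psi(z)\,dz=n\int_{\mathbb R}\psi(rn^\perp)\,dr=\kappa\,n. \tag{A.1}
$$

Indeed, in coordinates $z=un+rn^\perp$, the derivative $\partial_r\psi$ integrates to $0$ over $r\in\mathbb R$, and $\partial_u\psi$ integrates to $\psi(rn^\perp)$ over $u<0$.

The first lemma restates the motion of the boundary as a motion of the plane. For translations, rotations and other motions already given in that form, it can be skipped.

**Lemma A.1** *For $t$ in an interval neighborhood $J$ of any $t_0$, we have $B_t=T_t(B_{t_0})$, where the $T_t$ are orientation-preserving diffeomorphisms of the plane and $T$ and $\partial_tT$ are $C^1$. The field $v_t=(\partial_tT_t)\circ T_t^{-1}$ satisfies $\langle n,v_t\rangle=\sigma$ on $\partial B_t$. A single constant $K$ bounds $|v_t|$ and $|\operatorname{div}v_t|$ on $B_t$, and the length of $\partial B_t$, for all $t\in J$.*

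**Proof.** Extend $\partial_t\alpha$ to a compactly supported $C^1$ map $w$ on $\mathbb R^2\times J$. (Locally $\partial B_{t_0}$ is a graph over one coordinate; make the extension constant in the other coordinate, and patch with a partition of unity.) Put

$$
T_t(y)=y+\int_{t_0}^t w(y,s)\,ds,
$$

and shrink $J$ so that $\|DT_t-Id\|\le\frac12$ everywhere. Then $T_t$ is an orientation-preserving diffeomorphism of the plane. It agrees with $\alpha(\cdot,t)$ on $\partial B_{t_0}$, so it maps that curve onto $\partial B_t$, and hence the enclosed region onto $B_t$. The bounds follow from compactness.

Any tracked boundary point has the form $T_t(a(t))$ with $a(t)\in\partial B_{t_0}$. Its velocity is $v_t+DT_t\,\dot a$, and the second term is tangent to $\partial B_t$. Hence $\sigma=\langle n,v_t\rangle$. □

**Lemma A.2** *For $h>0$, the path $t\mapsto I^h_t$ is $C^1$ from $J$ to $L^2$, and*

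$$
h\,\|\partial_tI_t^h\|_{L^2}^2=\int_{\partial B_t}\sigma(b,t)\,A_h(b,t)\,db, \tag{A.2}
$$

*where*

$$
A_h(b,t)=\int_{\mathbb R^2}I_t(b+hz)\Big[\langle\nabla\psi(z),v_t(b+hz)\rangle+h\,\psi(z)\,(\operatorname{div}v_t)(b+hz)\Big]dz .
$$

**Proof.** Let $k(y)=\phi_h(\cdot-y)$. This is a $C^1$ function of $y$ with values in $L^2$, and

$$
I_t^h=\int_{B_t}k(y)\,dy=\int_{B_{t_0}}k(T_ty)\,\det DT_t(y)\,dy .
$$

The last integral is over a fixed compact set, and its integrand has a continuous $t$-derivative. Differentiate it using Jacobi's formula $\partial_t\det DT_t=\big((\operatorname{div}v_t)\circ T_t\big)\det DT_t$. Changing variables back, and then applying the divergence theorem, gives

$$
\partial_tI_t^h=\int_{B_t}\operatorname{div}_y\big(k(y)\,v_t(y)\big)\,dy=\int_{\partial B_t}k(b)\,\sigma(b,t)\,db. \tag{A.3}
$$

Take the $L^2$ inner product of these two integrals. Since $\big(k(b),k(y)\big)_{L^2}=h^{-2}\psi\big((y-b)/h\big)$,

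$$
\|\partial_tI_t^h\|_{L^2}^2=\int_{\partial B_t}\sigma(b,t)\int_{B_t}\operatorname{div}_y\Big(h^{-2}\psi\Big(\frac{y-b}h\Big)v_t(y)\Big)\,dy\,db .
$$

Expand the divergence and substitute $y=b+hz$ to obtain (A.2). □

It remains to let $h\to0$. For $h\le1$, the integrand of $A_h$ is bounded in absolute value by $K(|\nabla\psi|+|\psi|)$, an integrable function that does not depend on $h$, $b$ or $t\in J$.

Fix $t$ and $b\in\partial B_t$. Since the boundary is $C^1$ near $b$, for all small $h$ we have $I_t(b+hz)=1$ if $\langle z,n(b)\rangle<0$, and $I_t(b+hz)=0$ if $\langle z,n(b)\rangle>0$. Dominated convergence and (A.1) give

$$
A_h(b,t)\longrightarrow\int_{\langle z,n(b)\rangle<0}\langle\nabla\psi(z),v_t(b)\rangle\,dz=\kappa\,\sigma(b,t).
$$

Finitely many intervals $J$ cover $[0,1]$, so $A_h$, $\sigma$ and the length of $\partial B_t$ are uniformly bounded. By (A.2), the quantity $h\|\partial_tI_t^h\|_{L^2}^2$ is uniformly bounded and converges, for every $t$, to $\kappa\int_{\partial B_t}\sigma^2\,db$. Taking square roots and integrating in $t$ gives (2.1), by bounded convergence.

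Finally, if $\ell(\vartheta_\tau)$ were zero, (A.3) would give $L_h(\vartheta_\tau)=0$, contrary to Definition 2.2. We may therefore divide (2.1) for $\vartheta$ by (2.1) for $\vartheta_\tau$, which gives $\lambda(\vartheta)=\ell(\vartheta)/\ell(\vartheta_\tau)$. □
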